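# What If No Adjustment Set Is Valid? Specification-robust Causal Inference with Mismeasured Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Specification-robust inference reweights a population until several candidate covariate adjustments agree. Its guarantee requires one candidate to be exactly valid, which typically fails once a disputed confounder is measured with error. We determine the reweighted populations whose average treatment effect remains identified when the error is nondifferential and complete but otherwise unknown. The answer is an observable condition that we call stability: the estimand must not move when any noisy binary summary of a candidate's disputed covariates is added to the shared covariates. Stability is sufficient on general state spaces, with no second proxy and no model for treatment or outcome. It is necessary under a positivity condition. For a binary proxy, it requires the candidates to agree within each level of the proxy's conditional prevalence. For a categorical proxy, it is one linear differential equation on the simplex. We construct the stable population closest in KL divergence to the original. For categorical proxies, under smoothness conditions, we obtain confidence intervals of width $O(n^{-1/2})$ without estimating the error mechanism.

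***Keywords:*** Causal inference, covariate adjustment, measurement error, multiverse analysis, proxy variables, reweighted population.

## 1 Introduction

An analyst estimating an average treatment effect (ATE) from observational data can often defend several adjustment sets, and the data cannot say which one removes confounding. Ghosh and Rothenhäusler (2025) respond by changing the target. They reweight the covariates shared by all candidates until the candidate estimands coincide. If one candidate is valid, the common value is the ATE of the reweighted population. They list the case in which every candidate is invalid as a limitation.

That case is common. Income, ability and disease severity are recorded with error, and adjusting for a noisy confounder leaves residual bias. The candidates then share a defect, and comparing analyses cannot in general expose a bias that they share (García Meixide and Ríos Insua, 2026).

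Yet agreement among invalid candidates is sometimes right. Take the first simulation of Ghosh and Rothenhäusler and add independent noise, of any variance, to the disputed confounder. Both candidates are now invalid, but their procedure targets the same population and still returns its ATE (Example 1). Agreement can also be wrong, as Table 1 shows.

| True effect | Adjust for $X$ | Adjust for $(X,Z)$ | Reweight until the two agree | Proposed method |
|:-:|:-:|:-:|:-:|:-:|
| 0 | 1.3 | 1.3 | 1.3 | 0 |

*Table 1: Exact estimands in Example 2, where $Z$ is a misclassified confounder and treatment has no effect on any unit.*

We therefore ask: *when does agreement among invalid adjustments certify a causal effect?* The analyst cannot remove noise from a proxy, but can add noise to it. We show that if every noisier version leaves the estimand of a population unchanged, then so would the noiseless confounder. Under positivity, no other population has an identified effect.

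**Our contributions**

- We characterize the reweighted populations whose ATE is identified when an unknown candidate is valid up to an unknown measurement error (Theorem 2.4). This model contains that of Ghosh and Rothenhäusler.
- We find the closest such population. For a binary proxy, it is an exponential tilt whose parameter varies with one scalar score (Proposition 3.3). Existence does not require a knife-edge distribution (Proposition 4.1).
- For categorical proxies, we give an asymptotically normal estimator whose only rate requirement is a fourth-root rate for ordinary regressions (Theorem 3.4).

### 1.1 Related work

**Multiverse analysis and model uncertainty.** Multiverse analysis reports estimates across specifications (Steegen et al., 2016). The guarantees of Ghosh and Rothenhäusler (2025), Bhattacharya et al. (2026) and Yang et al. (2026) require at least one correct specification. From the first of these we take the idea of reweighting until estimands agree, and the KL criterion. Changing the target population has earlier precedents, such as trimming (Crump et al., 2009).

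**Proxy variables.** One proxy identifies the ATE when its error mechanism is known and complete (Kuroki and Pearl, 2014; Vollmer et al., 2026). An unknown mechanism can be handled with a second proxy (Miao et al., 2018), or when the proxy measures the untreated potential outcome itself (Park et al., 2024). We keep the completeness condition of Vollmer et al., drop knowledge of the mechanism, and find which weighted effects remain identified. It is standard that balance in a complete proxy implies balance in the confounder. Our result allows imbalance and bias within strata, and certifies that the unobserved biases cancel across strata.

**Sensitivity analysis and measurement error.** Oster (2019) extrapolates coefficient movements under proportional selection, and Pei et al. (2019) show that noise in the controls weakens coefficient comparisons. Ogburn and VanderWeele (2012) study when a binary proxy attenuates bias; formula (2) below is an identity of that kind. Adding noise and extrapolating backwards is the idea of SIMEX (Cook and Stefanski, 1994; Küchenhoff et al., 2006), which uses a known or estimated error size. We choose the population so that every extrapolation curve is flat.

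## 2 Point identification via stable populations

### 2.1 Problem setup and notation

We observe $n$ independent copies of $(Y,A,X,Z)$, with $A\in\{0,1\}$ and $Y=Y(A)$. The vector $X$ holds the covariates common to all $K$ candidates, and $Z$ holds the disputed ones. Candidate $k$ adjusts for $(X,Z_k)$, where $Z_k$ is a possibly empty subvector of $Z$.

All variables, including latent ones, take values in standard Borel spaces. Potential outcomes are bounded, and we scale them to $[-1,1]$. A variable $V$ *has overlap* if $0<P(A=1\mid X,V)<1$ almost surely. For a measure $m$ and a Markov kernel $M$, write $m(f)=\int f\,dm$, $mM=\int M(u,\cdot)\,m(du)$ and $Mf(u)=\int f(z)M(u,dz)$.

**Definition 2.1.** Call $Z_k$ a *complete proxy* for $U$ if its conditional law given $(U,X,A,Y)$ is $M(U,\cdot)$ for some kernel $M$, and $m\mapsto mM$ is injective on finite signed measures absolutely continuous with respect to the law of $U$. Call candidate $k$ *valid up to measurement error* if $Z_k$ is a complete proxy for some $U$ that has overlap and satisfies $A\perp Y(a)\mid X,U$ for $a=0,1$.

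Completeness holds for a misclassification matrix with linearly independent rows, and for additive noise with a nonvanishing characteristic function. Taking $U=Z_k$ recovers ordinary validity.

**Assumption 1.** Every $Z_k$ has overlap, and at least one candidate is valid up to measurement error.

A weight is a function $w=w(A,X)\ge0$ with $E[w]=1$. It defines a population $wP$ whose ATE is $E[w\{Y(1)-Y(0)\}]$. This covers the effect on the treated as well as weights $w(X)$. That ATE is *point identified* if it is the same under every law that satisfies Assumption 1 and reproduces the observed law. The index $k$, the latent space and the kernel $M$ may all vary.

For $V$ with overlap, let $\tau(X,V)=E[Y\mid A=1,X,V]-E[Y\mid A=0,X,V]$, and define $\tau(X)$ likewise. The adjusted estimands and their conditional disagreement are
$$\tau_V(w)=E[w\,\tau(X,V)],\qquad \tau_\emptyset(w)=E[w\,\tau(X)],\qquad g_V=\tau(X)-E[\tau(X,V)\mid A,X].$$
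Thus $\tau_\emptyset(w)-\tau_V(w)=E[wg_V]$. Define random measures on the range of $V$ by
$$\pi_a(B)=P(V\in B\mid A=a,X),\qquad c_a(B)=\operatorname{Cov}(Y,1\{V\in B\}\mid A=a,X),$$
and put
$$\delta=\pi_1-\pi_0,\qquad \pi=\pi_{1-A},\qquad c=c_{1-A}.$$
Here $\delta$ is the imbalance in $V$. The measures $\pi$ and $c$ describe the *opposite* arm, which supplies a unit's missing outcome. We add a superscript $V$ when needed.

**Lemma 2.2.** Almost surely, $|c|\le2\pi$, $\delta\ll\pi$, and
$$g_V=\langle\delta,c\rangle_\pi:=\int\frac{dc}{d\pi}\,d\delta .$$
In particular, $|g_V|\le4$.

### 2.2 Stability is necessary and sufficient

A *noisy binary summary* of $V$ is a coin $V_f$ whose success probability, given all other variables, is $f(V)$ for some $0\le f\le1$. By Lemma 2.2, with $0/0=0$,
$$g_{V_f}=\frac{\delta(f)\,c(f)}{\pi(f)\{1-\pi(f)\}}.\tag{1}$$

**Definition 2.3.** The population $wP$ is *stable for $V$* if $\tau_{V_f}(w)=\tau_\emptyset(w)$ for every noisy binary summary $V_f$. It is *stable* if it is stable for each of $Z_1,\dots,Z_K$.

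Stability depends only on the observed law. So does the following condition, which we use only for necessity.

**Assumption 2.** For each nonempty $Z_k$ there are $\varepsilon>0$ and a probability measure $\rho$, not a point mass, such that $P(Z_k\in\cdot\mid X,A,Y)\ge\varepsilon\rho$ almost surely.

**Theorem 2.4 (Characterization of the identified populations).** Suppose that Assumption 1 holds.

(a) If $wP$ is stable, its ATE is point identified, and
$$E[w\{Y(1)-Y(0)\}]=\tau_\emptyset(w)=\tau_{Z_1}(w)=\dots=\tau_{Z_K}(w).$$

(b) If Assumption 2 holds and the ATE of $wP$ is point identified, then $wP$ is stable.

So whenever a weighted effect is identified under both assumptions, it equals the estimand that ignores the proxy. The proxy's role is to select the population. Taking $w\equiv1$ gives an exact criterion for identifying the original ATE.

A finite proxy meets Assumption 2 when its error matrix has positive entries, and so does a bounded confounder with Gaussian noise. Some such condition is needed. If a binary proxy has $P(Z=1\mid X,A,Y)$ arbitrarily close to both 0 and 1, the data rule out misclassification, and $\tau_Z(w)$ is the ATE for every $w$ when $K=1$.

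Part (a) follows from the next two results.

**Lemma 2.5 (Moment form).** Let $V$ have overlap. Then $wP$ is stable for $V$ if and only if
$$E[w\,\delta(f)\,c(f)\,\pi(f)^m]=0\quad\text{for all bounded measurable }f\text{ and all integers }m\ge0.$$
In that case $\tau_V(w)=\tau_\emptyset(w)$.

**Proposition 2.6 (Stability passes through measurement error).** Let $Z$ be a complete proxy for a variable $U$ with overlap. Then $wP$ is stable for $Z$ if and only if it is stable for $U$.

The binary case shows why ordinary agreement falls short. Identify $\pi,\delta,c$ with their masses at $Z=1$, and let $\alpha=P(Z=1\mid U=0)$ and $\beta=P(Z=1\mid U=1)$. The corresponding quantities for $U$ are $\pi-\alpha$, $\delta$ and $c$, each divided by $\beta-\alpha$. Hence
$$g_Z=\varrho(\pi)\,g_U,\qquad \varrho(p)=\frac{(p-\alpha)(\beta-p)}{p(1-p)}.\tag{2}$$
The observed disagreement is the true bias times an unknown reliability. Reliability varies across strata even though the error rates are constant, so disagreements can cancel while biases do not. However, it varies only through the observable score $\pi$.

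## 3 Theory for estimation and inference

In this section one candidate contains all the others, as with nested adjustment sets. Its disputed part $Z$ takes values in $\{0,\dots,d\}$. Stability then reduces to stability for $Z$. We identify $\pi,\delta,c$ with the vectors of their masses at $1,\dots,d$.

### 3.1 Transfer weights via potentials

For a *potential* $\varphi\in C^2([0,1]^d)$, define
$$G_\varphi=\delta^\top\nabla^2\varphi(\pi)\,c .$$

**Corollary 3.1.** The population $wP$ is stable if and only if $E[wG_\varphi]=0$ for every potential $\varphi$. When $d=1$, this is equivalent to $E[w\,g_Z\mid\pi]=0$.

Equivalently, the matrix-valued measure $\Sigma(B)=E[w\,\delta c^\top1\{\pi\in B\}]$ satisfies
$$\sum_{i,j}\partial_i\partial_j\Sigma_{ij}=0$$
as a distribution on $\mathbb R^d$. When $d\ge2$, this can hold without any cancellation within levels of $\pi$ (Example 3).

The closest stable population is an I-projection in the sense of Csiszár (1975). Put $\psi^*=\inf_\varphi E[e^{G_\varphi}]$.

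**Lemma 3.2 (Existence and uniqueness).** A stable population with $D_{\rm KL}(wP\|P)<\infty$ exists if and only if $\psi^*>0$. In that case there is a unique closest one, $w^*P$, at divergence $-\log\psi^*$. Along every minimizing sequence, $e^{G_{\varphi_n}}\to\psi^*w^*$ in $L^1$.

For a binary proxy the solution is explicit. Let $\mathcal T$ be the set of levels $p$ at which $g_Z$ takes each sign with positive conditional probability given $\pi=p$. For $p\in\mathcal T$, let $\lambda(p)$ minimize $l\mapsto E[e^{lg_Z}\mid\pi=p]$.

**Proposition 3.3 (Binary proxy).** Let $d=1$. A stable population exists if and only if $P(\pi\in\mathcal T)+P(g_Z=0)>0$. In that case,
$$w^*\ \propto\ e^{\lambda(\pi)g_Z}\,1\{\pi\in\mathcal T\}+1\{g_Z=0,\ \pi\notin\mathcal T\}.$$

The constant tilt parameter of Ghosh and Rothenhäusler thus becomes a function of $\pi$, and levels at which the candidates cannot be reconciled are trimmed.

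### 3.2 Specification-robust estimation and inference

The target is $\tau^{R}=E[w^*\tau(X)]$, which is the ATE of $w^*P$. We combine debiasing (Chernozhukov et al., 2018) with minimization of orthogonalized losses (Foster and Syrgkanis, 2023).

Let $R$ collect the variables $1\{A=a,Z=j\}$ and $Y1\{A=a,Z=j\}$ over all $a,j$, and let $\eta(X)=E[R\mid X]$. Fix $\xi>0$. Let $\mathcal E$ be the compact convex set of possible values of $\eta$ whose implied arm probabilities $e_0(\eta),e_1(\eta)$ are at least $\xi$. On $\mathcal E$, the quantities $\tau(X),\pi_a,\delta,c_a$ are smooth rational functions of $\eta$.

For a smooth function $F(a,\eta)$, put $\bar F(\eta)=\sum_a e_a(\eta)F(a,\eta)$. Define its score and debiased mean by
$$S[F;\hat\eta]=\bar F(\hat\eta(X))+\nabla\bar F(\hat\eta(X))^\top\{R-\hat\eta(X)\},\qquad \widehat E[F]=\mathbb P_nS[F;\hat\eta],$$
where $\mathbb P_n$ is the sample mean. Let $\mathcal B$ be a closed ball of $r$-Hölder potentials, with $r>\max(4,3+d/2)$. For $\theta=(\varphi,\chi,t)\in\Theta:=\mathcal B^2\times[-3,3]$, write
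$$F_{j,\theta}=e^{G_\varphi}\{\tau(X)-t-G_\chi\}^j,\qquad j=0,1,2.$$

**Algorithm 1 (Stable reweighted estimator).**

1. Fit $\hat\eta$, with values in $\mathcal E$, on an independent sample.
2. Choose $\hat\varphi\in\mathcal B$ to minimize $\widehat E[e^{G_\varphi}]$.
3. Choose $(\hat\chi,\hat\tau)\in\mathcal B\times[-3,3]$ to minimize $\widehat E[F_{2,(\hat\varphi,\chi,t)}]$.
4. With $\hat\theta=(\hat\varphi,\hat\chi,\hat\tau)$, return $\hat\tau$ and $\hat\sigma^2=\mathbb P_n\big(S[F_{1,\hat\theta};\hat\eta]^2\big)/\widehat E[F_{0,\hat\theta}]^2$.

The estimate is the intercept in a weighted regression of $\tau(X)$ on the disagreements $G_\chi$. This extends the affine aggregation of Ghosh and Rothenhäusler to infinitely many constraints.

**Theorem 3.4 (Asymptotic normality).** Suppose that Assumption 1 holds, together with the following conditions.

(i) *(Regression rate.)* We have $\eta(X)\in\mathcal E$ almost surely and $\|\hat\eta-\eta\|_{L^2(P)}=o_p(n^{-1/4})$.

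(ii) *(Nondegeneracy.)* The vector $\pi$ has a Lebesgue density. For almost every value $p$ of $\pi$, no nonzero symmetric matrix $H$ satisfies $P(\delta^\top Hc=0\mid\pi=p)=1$.

(iii) *(Smoothness.)* Over all potentials, $E[e^{G_\varphi}]$ is minimized at some $\varphi^*\in\mathcal B$, and $E[w^*\{\tau(X)-\tau^R-G_\chi\}^2]$ is minimized at some $\chi^*\in\mathcal B$.

Then, with $\theta^*=(\varphi^*,\chi^*,\tau^R)$,
$$\sqrt n(\hat\tau-\tau^R)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \sigma^2=\operatorname{Var}\big(S[F_{1,\theta^*};\eta]\big)/(\psi^*)^2,$$
and $\hat\sigma^2\to\sigma^2$ in probability. If $\sigma>0$, the resulting Wald intervals have asymptotically nominal coverage for the ATE of $w^*P$.

For $d=1$, condition (iii) concerns two explicit functions of one variable: $\lambda(p)$ and
$$\nu(p)=\frac{E[w^*g_Z\{\tau(X)-\tau^R\}\mid\pi=p]}{E[w^*g_Z^2\mid\pi=p]}.$$
Suppose that $\pi$ lies in a compact interval contained in $\mathcal T\cap(0,1)$, on which both are smooth. Then (iii) holds for a large enough ball, with $(\varphi^*)''=\lambda/\{p(1-p)\}$ and $(\chi^*)''=\nu/\{p(1-p)\}$ on that interval.

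## 4 Additional technical results

### 4.1 Existence of stable populations

Stability imposes infinitely many constraints, but continuous covariates can meet them. In the setting of Section 3, let $T(A,X)=(\pi,g_Z)$ if $d=1$, and $T(A,X)=(\pi,\delta,c)$ otherwise.

**Proposition 4.1.** Suppose that, near some $x_0$, the Lebesgue density of $X$ and $P(A=a\mid X)$ are bounded away from zero and $T(a,\cdot)$ is $C^1$. Suppose that its derivative at $x_0$ is surjective and that its last block, $g_Z$ or $c$, vanishes there. Then a stable population with bounded weights exists.

These hypotheses persist under small $C^1$ perturbations of $T$. For a binary proxy, ordinary agreement already calls for a disagreement that changes sign. The proposition asks that the sign change occur along a level set of $\pi$, which is possible with two continuous covariates.

### 4.2 Finitely many comparisons are not enough

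Adding a fixed list of further candidates cannot replace stability.

**Lemma 4.2.** Let $Z$ be binary, with candidates $X$ and $(X,Z)$. For any noisy summaries $V_1,\dots,V_J$ of $Z$, possibly including $Z$, there is a law satisfying Assumptions 1 and 2 under which $\tau_{V_j}(1)=\tau_\emptyset(1)$ for all $j$, but the ATE is not point identified.

## 5 Practical considerations

**Diagnostic plots.** For a binary proxy and any proposed weights, plot an estimate of $E[wg_Z\mid\pi]$. If the reliability in (2) is at least $\varrho_0$, the bias of $\tau_\emptyset(w)$ is at most $E|E[wg_Z\mid\pi]|/\varrho_0$.

**Error rates that vary.** If the error mechanism depends on a discrete shared covariate, such as study site, impose stability within each site. Theorem 2.4(a) then applies site by site.

**Infeasibility.** Under Assumption 2, the absence of a stable population means that no weight $w(A,X)$ has an identified ATE. Point identification of such an effect then requires further data or assumptions.

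## 6 Illustrations

All three examples are exact population calculations. In the first two we leave outcomes on their natural scale.

**Example 1 (Agreement that is right).** In Example 1 of Ghosh and Rothenhäusler, $X_1$ and $X_2$ are independent standard normal confounders, $P(A=1\mid X_1,X_2)=1/(1+e^{5X_1+5X_2})$, and the outcome is linear within each arm. They use the linear-regression variant of their method. Replace $X_2$ by $Z=X_2+\epsilon$, where $\epsilon$ is independent, centered and has variance $s^2$.

By symmetry, the residual variance $v$ from the linear regression of $X_2$ on $X_1$ is the same in both arms. The noise therefore multiplies the coefficient on that residual by $v/(v+s^2)$ in both arms. Since $E[Z\mid X_1]=E[X_2\mid X_1]$, their disagreement function is multiplied by the same constant. Their constraint, weights and estimand are unchanged, and the estimand is still the reweighted ATE. The method succeeds because reliability is constant.

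**Example 2 (Agreement that is wrong).** Let $X=(X_1,X_2)$ take the values $(1,1),(1,-1),(2,1),(2,-1)$ with probabilities $0.1,0.4,0.4,0.1$. Let $U$ be an independent fair coin. Set $A=U$ with probability $3/4$ when $X_1=1$ and with probability $9/10$ when $X_1=2$. Obtain $Z$ by flipping $U$ with probability $1/4$. Finally, let $Y(0)=Y(1)=\gamma(X_1)X_2U$, with $\gamma(1)=10$ and $\gamma(2)=35/3$.

Then $\tau(X)$ is $5X_2$ when $X_1=1$ and $28X_2/3$ when $X_1=2$. Formula (1) gives $g_Z=X_2$, which has mean zero. The candidates already agree, at $-0.3\cdot5+0.3\cdot28/3=1.3$.

The score $\pi$ lies in $\{3/8,5/8\}$ when $X_1=1$ and in $\{3/10,7/10\}$ when $X_1=2$. Proposition 3.3 makes the four strata equally likely, at divergence $\log(5/4)$, and gives the correct value 0.

**Example 3 (Cancellation around a loop).** Let $d=2$, let $X$ be uniform on the unit circle with angle $x$, and let $A$ be an independent fair coin. Put $u(x)=(\cos x,\sin x)$ and
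$$\pi_1=(\tfrac13,\tfrac13),\qquad \pi_0=\pi_1+u/10,\qquad c_1=0,\qquad c_0=u'/10.$$
These values are attainable with $Y\in\{-1,1\}$. Since $c_0=\pi_0'$, the mean $E[G_\varphi]$ is proportional to
$$\oint u^\top\frac{d}{dx}\nabla\varphi(\pi_0)\,dx=-\oint (u')^\top\nabla\varphi(\pi_0)\,dx=-10\oint\frac{d}{dx}\varphi(\pi_0)\,dx=0.$$
The original ATE is therefore identified. Yet among treated units, $\delta$ and $c$ never vanish, and each level of $\pi$ contains a single stratum.

## 7 Discussion

Agreement among covariate adjustments can certify a causal effect even when every adjustment is invalid. Under complete nondifferential error, it suffices for the agreement to extend to all noisy binary summaries, and under positivity nothing less will do.

The result has limits. Completeness is untestable, and it excludes confounders that leave no trace in the proxy. A stable population may not exist, or may be far from the population of interest. For continuous proxies we characterize identification but provide no general existence criterion or estimator. Theorem 3.4 is pointwise, and we make no uniform claim as the proxy weakens. We have not studied the computation or finite-sample behavior of Algorithm 1, whose debiased objectives need not be convex.

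## Appendix A. Main proofs

### A.1 Proof of Lemma 2.2

Let $\mu_a(X,v)$ and $\mu_a(X)$ be the outcome regressions in arm $a$. By the definition of covariance, $dc_a/d\pi_a=\mu_a(X,\cdot)-\mu_a(X)$, which is bounded by 2. Overlap makes $\pi_0$ and $\pi_1$ equivalent, so $\delta\ll\pi$.

Given $A=1$ and $X$, the mean of $\mu_1(X,V)$ is $\mu_1(X)$, and that of $\mu_0(X,V)$ is $\mu_0(X)+\int(dc_0/d\pi_0)\,d\delta$. Given $A=0$ and $X$, the two means are $\mu_1(X)-\int(dc_1/d\pi_1)\,d\delta$ and $\mu_0(X)$. Subtracting proves the formula in both arms. ∎

### A.2 Proof of Lemma 2.5

Assume stability and fix a bounded $f$. Apply (1) to $1/3+sf$ for small $s\ne0$. Since $\delta(1)=c(1)=0$,
$$E\big[w\,\delta(f)c(f)\,h(\tfrac13+s\pi(f))\big]=0,\qquad h(p)=\frac1{p(1-p)}.$$
For $|z|<1/3$, we have $h(1/3+z)=\sum_m\{3(-3)^m+(3/2)^{m+1}\}z^m$, and no coefficient is zero. The series converges uniformly for small $s$. Comparing powers of $s$ gives the moment conditions.

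Conversely, assume the moment conditions and let $0\le f\le1$. The polynomials $q_J(p)=\sum_{m<J}(1-p)^m$ increase to $1/p$ on $(0,1]$. Since $|c(f)|\le2\pi(f)$, we have $|\delta(f)c(f)q_J(\pi(f))|\le2$. Dominated convergence gives
$$E[w\,\delta(f)c(f)/\pi(f)]=0.\tag{3}$$
Adding (3) for $f$ and for $1-f$ proves stability, by (1).

Finally, take refining finite partitions $\mathcal P_n$ that generate the $\sigma$-field on the range of $V$. Put $h_n=\sum_{B\in\mathcal P_n}1_B\,c(B)/\pi(B)$. Summing (3) over cells gives $E[w\int h_n\,d\delta]=0$. For almost every $(A,X)$, martingale convergence gives $h_n\to dc/d\pi$ almost everywhere under $\pi$, and hence under $|\delta|$. Since $|h_n|\le2$, two applications of dominated convergence give $E[wg_V]=0$. ∎

### A.3 Proof of Proposition 2.6

The conditional law of $Z$ given $(U,X,A,Y)$ is $M(U,\cdot)$, so
$$\pi^Z=\pi^UM,\qquad\delta^Z=\delta^UM,\qquad c^Z=c^UM.$$
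For $V\in\{U,Z\}$ and $m\ge0$, define a symmetric multilinear form on bounded measurable functions by
$$\Gamma^V_m(f_1,\dots,f_{m+2})=\sum_{\sigma}E\Big[w\,\delta^V(f_{\sigma(1)})\,c^V(f_{\sigma(2)})\prod_{i\ge3}\pi^V(f_{\sigma(i)})\Big],$$
where $\sigma$ ranges over permutations. By Lemma 2.5 and polarization, stability for $V$ is equivalent to $\Gamma_m^V=0$ for every $m$. Moreover,
$$\Gamma^Z_m(f_1,\dots,f_{m+2})=\Gamma^U_m(Mf_1,\dots,Mf_{m+2}).$$
Thus stability for $U$ implies stability for $Z$.

For the converse, we remove $M$ from one argument at a time, as in the proof that products of complete families are complete (Landers and Rogge, 1976). Suppose that $\Gamma_m^Z=0$, fix $f_2,\dots,f_{m+2}$, and put
$$\gamma(B)=\Gamma^U_m(1_B,Mf_2,\dots,Mf_{m+2}).$$
By dominated convergence, $\gamma$ is a finite signed measure. If $P(U\in B)=0$, then $\pi_0^U(B)=\pi_1^U(B)=0$ almost surely, so $\gamma(B)=0$. Also, $\gamma(Mf_1)=0$ for every bounded $f_1$, which says that $\gamma M=0$.

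Completeness gives $\gamma=0$. Hence $\Gamma^U_m(h_1,Mf_2,\dots,Mf_{m+2})=0$ for every bounded $h_1$. Now fix $h_1$ and repeat in the second argument. After $m+2$ steps, $\Gamma_m^U=0$. ∎

### A.4 Proof of Theorem 2.4

**Part (a).** Consider any compatible law, with $Z_k$ a complete proxy for $U$ as in Definition 2.1. Ignorability gives $E[Y(1)-Y(0)\mid A,X,U]=\tau(X,U)$, so the ATE of $wP$ is $\tau_U(w)$. By Proposition 2.6, $wP$ is stable for $U$. Lemma 2.5, applied to $U$ and to each $Z_j$, gives the stated equalities.

**Part (b).** Fix a nonempty $Z_k$ and write it as $Z$. Let $\kappa$ be its conditional law given $(X,A,Y)$. Take $\rho$ from Assumption 2 and a set $B$ with $0<\rho(B)<1$. For $0\le f\le1$, define a kernel on the range of $Z$ by
$$N(z,\cdot)=f(z)\,\rho(\cdot\mid B)+\{1-f(z)\}\,\rho(\cdot\mid B^c).$$
With $L=[\varepsilon\min\{\rho(B),\rho(B^c)\}]^{-1}$, we have $\kappa N\le L\kappa$ and $\pi N\le L\pi$ almost surely. Put $N_t=(1-t)I+tN$. Positive $t$ adds noise, and we first show that slightly negative $t$ removes it.

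*Step 1: compatible latent laws.* Let $t=-s$ with $0\le s\le1/(2L)$. Then $\kappa N_t$ is a probability measure between $\kappa/2$ and $2\kappa$. The operator $N_t$ has the two-sided inverse
$$M_t=\frac1{1+s}\sum_{j\ge0}\Big(\frac s{1+s}\Big)^jN^j.$$
This is a Markov kernel, and it is injective on finite signed measures.

Draw $(X,A,Y)$ from its observed law, then $U$ from $\kappa N_t$, and then $Z$ from $M_t(U,\cdot)$. Since $\kappa N_tM_t=\kappa$, this reproduces the law of $(X,A,Y,Z)$. Draw any remaining covariates from their observed conditional law.

The law of $U$ given $(A=a,X)$ is equivalent to $\pi_a$, so $U$ has overlap. Set $Y(A)=Y$, and draw $Y(1-A)$ from the conditional law of $Y$ given $(X,U)$ in the opposite arm. The resulting law satisfies Assumption 1. By Lemma 2.2 and linearity, its weighted ATE is $\tau_\emptyset(w)-b(t)$, where
$$b(t)=E\big[w\,\langle\delta N_t,cN_t\rangle_{\pi N_t}\big].$$
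Point identification therefore makes $b$ constant on $[-1/(2L),0]$.

*Step 2: analytic continuation.* Choose jointly measurable densities
$$\frac{d(\pi N)}{d\pi}=q\in[0,L],\qquad \frac{dc}{d\pi}=a_0,\qquad \frac{d(cN)}{d\pi}=a_1q,\qquad |a_0|,|a_1|\le2.$$
Then
$$b(t)=E\Big[w\int h_t\,d\{(1-t)\delta+t\,\delta N\}\Big],\qquad h_t=\frac{(1-t)a_0+ta_1q}{1-t+tq}.$$
On the complex strip $-1/(2L)<\operatorname{Re}t<1$, the denominator has real part at least $\min(1/2,1-\operatorname{Re}t)$. So $h_t$ is holomorphic and locally bounded, uniformly in its other arguments. The measures $\delta$ and $\delta N$ have total variation at most 2. By Fubini's and Morera's theorems, $b$ is holomorphic on the strip. It is therefore constant there.

*Step 3: the endpoint.* For real $t\in[0,1)$, we have $|h_t|\le2$. As $t\uparrow1$, $h_t\to a_1$ on $\{q>0\}$. This set carries $\delta N$, because $\delta N\ll\pi N$. Dominated convergence gives
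$$E[wg_Z]=b(0)=E\big[w\langle\delta N,cN\rangle_{\pi N}\big]=E[wg_{Z_f}].$$
The last equality follows by integrating separately over $B$ and $B^c$ and using (1). The left side does not depend on $f$, and the right side is zero for $f\equiv1/2$. Hence the right side is zero for every $f$. ∎

### A.5 Proof of Corollary 3.1

For a function $f$ on $\{0,\dots,d\}$, put $v_j=f(j)-f(0)$. Then $\delta(f)=v^\top\delta$, $c(f)=v^\top c$ and $\pi(f)=f(0)+v^\top\pi$. The moment conditions of Lemma 2.5 thus say that $E[wG_\varphi]=0$ for all $\varphi(p)=\{f(0)+v^\top p\}^{m+2}$. These functions, together with affine functions, span the polynomials, which are dense in $C^2([0,1]^d)$.

When $d=1$, $\varphi''$ is an arbitrary continuous function, so the condition is $E[w\delta c\mid\pi]=0$. By (1), this is equivalent to $E[wg_Z\mid\pi]=0$, since $c=g_Z=0$ when $\pi\in\{0,1\}$. ∎

### A.6 Proof of Lemma 3.2

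Let $G_n=G_{\varphi_n}$ be a minimizing sequence, and put $\psi_n=E[e^{G_n}]$ and $w_n=e^{G_n}/\psi_n$. For stable $w$, we have $E[wG_n]=0$, so
$$D_{\rm KL}(wP\|P)=D_{\rm KL}(wP\|w_nP)-\log\psi_n\ge-\log\psi_n .$$
Every stable population therefore has divergence at least $-\log\psi^*$. This settles the case $\psi^*=0$.

Suppose that $\psi^*>0$. Since
$$E(e^{G_n/2}-e^{G_m/2})^2\le\psi_n+\psi_m-2\psi^*,$$
the sequence $e^{G_n}$ converges in $L^1$ to a limit $\psi^*w^*$ with $E[w^*]=1$. Interleaving shows that all minimizing sequences have this limit. For any potential and any real $t$,
$$\psi^*E[w^*e^{tG_\varphi}]=\lim_n E[e^{G_n+tG_\varphi}]\ge\psi^*.$$
Differentiating at $t=0$ shows that $w^*P$ is stable.

Replace $G_n$ by $t_nG_n$, where $t_n$ minimizes $E[e^{tG_n}]$ over $[0,1]$. The new sequence is still minimizing and satisfies $E[w_nG_n]\le0$. Hence $E[w_n\log w_n]\le-\log\psi_n$. Fatou's lemma along an almost surely convergent subsequence gives $E[w^*\log w^*]\le-\log\psi^*$. Uniqueness follows from strict convexity. ∎

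### A.7 Proof of Proposition 3.3

Write $g=g_Z$, and let $v$ be the displayed unnormalized weight. For $p\in\mathcal T$, the objective defining $\lambda(p)$ is smooth, strictly convex and coercive. Its minimizer is therefore unique and measurable in $p$. It follows that $E[v\mid\pi]\le1$ and $E[vg\mid\pi]=0$.

Outside $\mathcal T$, $g$ takes at most one sign given $\pi$. So any stable weight vanishes almost surely where $v$ does. A stable population thus exists exactly when $E[v]>0$, which is the stated condition.

For stable $w$, we have $E[w\log v\mid\pi]=0$. The functions $w\log w$ and $w\log(w/v)$ have integrable negative parts. Conditioning on $\pi$ therefore gives
$$E[w\log w]=E[w\log(w/v)]\ge-\log E[v],$$
with equality exactly when $w=v/E[v]$. ∎

### A.8 Proof of Theorem 3.4

Norms are in $L^2(P)$, expectations hold fitted quantities fixed, and $C_0,C_1$ denote positive constants. By (iii) and Lemma 3.2, $w^*=e^{G_{\varphi^*}}/\psi^*$ is bounded above and away from zero. Put $u^*=\tau(X)-\tau^R-G_{\chi^*}$. The first-order conditions give, for every potential $\varphi$,
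$$E[w^*G_\varphi]=0,\qquad E[w^*u^*]=0,\qquad E[w^*u^*G_\varphi]=0.\tag{4}$$

**Expansion of the debiased means.** Since $r>4$, the functions $\bar F_{j,\theta}$ have uniformly bounded second derivatives on $\mathcal E$. Taylor's theorem and $E[R\mid X]=\eta(X)$ give, uniformly in $\theta$,
$$E\,S[F_{j,\theta};\hat\eta]-E[F_{j,\theta}]=O(\|\hat\eta-\eta\|^2),\qquad \|S[F_{j,\theta};\hat\eta]-S[F_{j,\theta};\eta]\|=O(\|\hat\eta-\eta\|).$$

The scores are bounded, and they are Lipschitz in $t$ and in the second and third derivatives of $(\varphi,\chi)$, uniformly in $\hat\eta$. A ball of $s$-Hölder functions on $[0,1]^d$ has supremum-norm entropy $O(\epsilon^{-d/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The scores therefore have bracketing entropy $O(\epsilon^{-d/(r-3)})$, with exponent below 2.

For uniformly bounded classes with such an entropy bound, the supremum of $|\mathbb P_n-E|$ is $O_p(n^{-1/2})$, and its increments over vanishing $L^2$ distances are $o_p(n^{-1/2})$ (van der Vaart, 1998, Lemma 19.34). Applying this conditionally on $\hat\eta$ gives
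$$\sup_\theta\big|\widehat E[F_{j,\theta}]-E[F_{j,\theta}]\big|=O_p(n^{-1/2}).\tag{5}$$

Let $\ell(\theta)=\|G_{\varphi-\varphi^*}\|+\|G_{\chi-\chi^*}\|+|t-\tau^R|$. If $\ell(\theta)=0$, condition (ii) forces the Hessians of $\varphi-\varphi^*$ and $\chi-\chi^*$ to vanish at $\pi$ almost surely. Their third derivatives vanish there too, since the derivative of a $C^1$ function is zero almost everywhere on its zero set. By overlap, this holds at both $\pi_0(X)$ and $\pi_1(X)$. Hence the scores at $\theta$ and $\theta^*$, evaluated at $\eta$, coincide.

The set $\Theta$ is compact in the $C^3$ topology, so $\ell(\theta_n)\to0$ implies $L^2$ convergence of these scores. Consequently, whenever $\ell(\theta_n)=o_p(1)$,
$$\widehat E[F_{j,\theta_n}]=E[F_{j,\theta_n}]+(\mathbb P_n-E)S[F_{j,\theta^*};\eta]+o_p(n^{-1/2}).\tag{6}$$

**Rate of the weights.** Put $\Delta=G_{\hat\varphi-\varphi^*}$, which is uniformly bounded. By (4),
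$$E[e^{G_{\hat\varphi}}]-\psi^*=\psi^*E[w^*(e^\Delta-1-\Delta)]\ge C_0\|\Delta\|^2 .$$
The minimizing property of $\hat\varphi$ and (5) give $\|\Delta\|=o_p(1)$. Now apply (6) with $j=0$ at $(\hat\varphi,\chi^*,\tau^R)$ and at $\theta^*$. The empirical terms cancel, so $\|\Delta\|^2=o_p(n^{-1/2})$.

**Rate of the weighted regression.** Put $b=\hat\tau-\tau^R+G_{\hat\chi-\chi^*}$. By (4),
$$E[F_{2,\hat\theta}]-E[F_{2,(\hat\varphi,\chi^*,\tau^R)}]=\psi^*E[w^*e^\Delta(b^2-2u^*b)]\ge C_0\|b\|^2-C_1\|\Delta\|\|b\|.$$
The minimizing property and (5) give $\|b\|=o_p(1)$. Again by (4),
$$E[w^*b^2]=(\hat\tau-\tau^R)^2+E[w^*G_{\hat\chi-\chi^*}^2],$$
so $\ell(\hat\theta)=o_p(1)$. Applying (6) with $j=2$ at both points improves the bound to $\|b\|=o_p(n^{-1/4})$.

**Asymptotic linearity.** Since $|\tau^R|\le2$, the estimate $\hat\tau$ is interior with probability tending to one. Its first-order condition is then $\widehat E[F_{1,\hat\theta}]=0$. By (4),
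$$E[F_{1,\hat\theta}]=\psi^*E[w^*e^\Delta(u^*-b)]=-\psi^*(\hat\tau-\tau^R)+O(\|\Delta\|^2+\|\Delta\|\|b\|).$$
Substitution in (6) gives
$$\hat\tau-\tau^R=(\psi^*)^{-1}(\mathbb P_n-E)S[F_{1,\theta^*};\eta]+o_p(n^{-1/2}).$$
This score is bounded and has mean $\psi^*E[w^*u^*]=0$, so the central limit theorem applies. The squared scores obey the same entropy bound. A uniform law of large numbers, $L^2$ convergence of the scores, and $\widehat E[F_{0,\hat\theta}]\to\psi^*$ give consistency of $\hat\sigma^2$. Theorem 2.4(a) identifies $\tau^R$ with the ATE of $w^*P$. ∎

### A.9 Proof of Proposition 4.1

By the inverse function theorem, $T(a,\cdot)$ can be completed to a $C^1$ coordinate system near $x_0$. The law of $T(A,X)$ therefore dominates a positive multiple of Lebesgue measure on a small ball centered at $T(a,x_0)$. Let $w$ be the density of the uniform law on this ball with respect to the law of $T$, evaluated at $T(A,X)$. This weight is bounded.

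Under $wP$, the law of $T$ is invariant under a sign change of its last block. That sign change reverses every $G_\varphi$, so $E[wG_\varphi]=0$. Corollary 3.1 gives stability. ∎

### A.10 Proof of Lemma 4.2

Let $X$ be uniform on $\{1,\dots,J+1\}$, and let $A$ be an independent fair coin. Choose distinct $p_i\in(1/4,1/2)$, and set $\pi_0(i)=p_i$ and $\pi_1(i)=p_i+1/4$. For a small vector $z$, let $Y\in\{-1,1\}$ satisfy
$$E[Y\mid A,X=i,Z]=(1-A)\,z_i\,\frac{Z-p_i}{p_i(1-p_i)}.$$
Then $c_1=0$ and $c_0(i)=z_i$, and Assumption 2 holds. Draw the missing potential outcome from the opposite arm given $(X,Z)$, so that Assumption 1 holds.

By (1), the equations $E[g_{V_j}]=0$ are $J$ homogeneous linear equations in the $J+1$ coordinates of $z$. Choose a small nonzero solution. Then $E[g_Z\mid\pi=p_i]\ne0$ for some $i$. By Corollary 3.1 and Theorem 2.4(b), the ATE is not point identified. ∎
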